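\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}

\def\bfb{\mathbf{b}}
\def\bfe{\mathbf{e}}
\def\bfg{\mathbf{g}}
\def\bft{\mathbf{t}}
\def\bfu{\mathbf{u}}
\def\bfv{\mathbf{v}}
\def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}}
\def\bfz{\mathbf{z}}

\def\per{{\rm per}}
\def\tr{{\rm tr}\,}
\def\re{{\rm Re}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}
               {\hfill$\Box$\end{trivlist}}

\begin{document}

\title{The best power mean bound on the \\ determinant of an exponential matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized determinant of a real $n \times n$ exponential matrix is known
to lie between the geometric and arithmetic means of the terms of its
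permanent. We ask for the least exponent $q_n$ for which the power mean of
these terms is always an upper bound. We show that
$q_n \le \min\{1/3,(2+\log n)/n\}$ for all $n \ge 2$, and that
$nq_n = \log n - \log\log n + \log 2 - 2 + o(1)$ as $n \to \infty$.
A corresponding bound holds for univariate Gaussian matrices.
\end{abstract}

\smallskip

\noindent {\em Math Subject Classification: }
15A15, 15A45, 26E60, 60B20.

\section{Introduction}

Let $n \ge 2$, let $\bfx = (x_1,\ldots,x_n)$ and $\bfy = (y_1,\ldots,y_n)$ be
increasing real sequences, and let
$$ A := [e^{x_iy_j}]_{i,j=1,\ldots,n}. $$
We normalize the determinant of $A$ by setting
$$ I(\bfx,\bfy) := \frac{c_{n-1}\det(A)}{V(\bfx)V(\bfy)}, $$
where $V(\bfx) := \prod_{i<j}(x_j-x_i)$ and $c_{n-1} := 1!\,2!\cdots(n-1)!$.
This is the Harish-Chandra-Itzykson-Zuber integral (see Section~2).
We will compare it with the $n!$ terms $e^{\phi_\sigma}$ of the permanent
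of $A$, where
$$ \phi_\sigma := \sum_{i=1}^n x_i y_{\sigma(i)}, \qquad \sigma \in S_n. $$
For $q>0$, their power mean with exponent $q$ is
$$ M_q(\bfx,\bfy) := \Big(\frac{1}{n!}\sum_{\sigma\in S_n}
   e^{q\phi_\sigma}\Big)^{1/q}
   = \Big(\frac{1}{n!}\,\per\,[e^{qx_iy_j}]\Big)^{1/q}. $$
It is strictly increasing in $q$, and its limit $M_0$ as $q \to 0$ is the
geometric mean.

We begin with what is known. Bos and de Marchi~\cite{BM} observed that
$I(\bfx,\bfy)$ lies between the smallest and the largest of the
$e^{\phi_\sigma}$. Floater~\cite{Floater} recently improved this to
\begin{equation}\label{eq:floater}
 M_0(\bfx,\bfy) \le I(\bfx,\bfy) \le M_1(\bfx,\bfy).
\end{equation}
An estimate of another kind, by a product over pairs of nodes and up to
unspecified factors depending on $n$, is due to Graczyk and Sawyer~\cite{GS}.

When $n=2$, $I(\bfx,\bfy)$ is the logarithmic mean of the two terms of the
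permanent, and Lin~\cite{Lin} showed that it is then bounded above by
$M_{1/3}$, and by no smaller power mean. This raises the question of which
exponents are best in (\ref{eq:floater}) for general $n$. The exponent $0$ on
the left cannot be increased (Section~\ref{sec:lower}), and so we study the one
on the right. Let $q_n$ be the infimum of the $q>0$ such that
\begin{equation}\label{eq:main}
 I(\bfx,\bfy) \le M_q(\bfx,\bfy) \quad \hbox{for all $\bfx$ and $\bfy$}.
\end{equation}
Thus (\ref{eq:floater}) says that $q_n \le 1$. We first show that Lin's
inequality holds for all $n$, and that the exponent can be made to tend to zero.

\begin{theorem}\label{thm:explicit}
We have $1/3 = q_2 \ge q_3 \ge q_4 \ge \cdots$, and for all $n \ge 2$,
$$ q_n \le \frac{2+\log n}{n}. $$
\end{theorem}
This improves the upper bound in (\ref{eq:floater}) for every $n$ and every
choice of nodes. Our main result determines $nq_n$ up to an error that
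tends to zero.

\begin{theorem}\label{thm:main}
As $n \to \infty$,
$$ q_n = \frac{\log n - \log\log n + \log 2 - 2 + o(1)}{n}. $$
\end{theorem}
The lower bound here comes from the limiting case $\bfy = (0,\ldots,0,1)$, in
which $I(\bfx,\bfy)$ is Neuman's logarithmic mean~\cite{Neuman} of
$e^{x_1},\ldots,e^{x_n}$. We do not determine $q_n$ exactly for any fixed
$n \ge 3$.

The term $-\log\log n$ is due to the product form $x_iy_j$ of the exponents in
$A$. To see this, let $\Theta = [\theta_{ij}]$ be any real $n \times n$ matrix,
and define
$$ Z(\Theta) := \int_{U(n)} \exp\Big(\sum_{i,j}\theta_{ij}|u_{ij}|^2\Big)\,dU,
 \qquad
 M_q(\Theta) := \Big(\frac{1}{n!}\,\per\,[e^{q\theta_{ij}}]\Big)^{1/q}, $$
where $dU$ is the Haar probability measure on the unitary matrices
$U = [u_{ij}]$. If $\theta_{ij} = x_iy_j$, these are $I(\bfx,\bfy)$ and
$M_q(\bfx,\bfy)$.

\begin{theorem}\label{thm:general}
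If $n \ge 2$ and $q = (\log n + 2)/n$, then $Z(\Theta) \le M_q(\Theta)$ for
every real $\Theta$. If $n$ is large enough and $q = (\log n - 4)/n$, this
fails for some $\Theta$.
\end{theorem}

The monotonicity of $q_n$ is proved by a recursion in $n$, as in the proof of
(\ref{eq:floater}) in~\cite{Floater}. The other upper bounds need a different
method. We scale the matrix $[e^{q\theta_{ij}}]$ to have equal row and column
sums and bound its permanent from below by the van der Waerden inequality, an
idea that we take from Linial, Samorodnitsky and Wigderson~\cite{LSW}. We then
bound $Z(\Theta)$ from above by Gaussian integrals. For this we use the
Brascamp-Lieb inequality of Barthe, Cordero-Erausquin, Ledoux and
Maurey~\cite{BCLM} and an inequality for Schur functions due to Sra~\cite{Sra}.
For Theorem~\ref{thm:main} we also need to locate the large elements of the
scaled matrix, and this reduces the problem to a small block of $U$.
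Gaussian matrices are treated in Section~\ref{sec:gaussian}.

\section{The unitary matrix integral}

The formula of Harish-Chandra~\cite{HC} and Itzykson and Zuber~\cite{IZ} is
\begin{equation}\label{eq:hciz}
 I(\bfx,\bfy) = \int_{U(n)} \exp\Big(\sum_{i,j} x_iy_j|u_{ij}|^2\Big)\,dU.
\end{equation}
We use it to define $I(\bfx,\bfy)$ for all $\bfx,\bfy \in \RR^n$. Both sides of
(\ref{eq:main}) are continuous, and symmetric in the elements of $\bfx$ and in
those of $\bfy$. So allowing unordered or repeated nodes does not change $q_n$.
We write $\bfu_1,\ldots,\bfu_n$ for the columns of $U$, $\EE$ for expectation,
$1$ for an identity matrix, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

Two simple tools will be used repeatedly. First, let $Q$ be an $n \times m$
matrix with orthonormal columns, let $D = {\rm diag}(d_1,\ldots,d_n)$ be real,
and let $f$ be convex. Then
\begin{equation}\label{eq:jensen}
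 \tr f(Q^*DQ) \le \sum_{i=1}^n (QQ^*)_{ii} f(d_i).
\end{equation}
Indeed, on multiplying $Q$ on the right by a unitary matrix we may assume that
$Q^*DQ$ is diagonal. Its eigenvalues are then the convex combinations
$\sum_i |Q_{ih}|^2 d_i$, and Jensen's inequality applies.

Second, let $\Theta$ be real and $q>0$. By Sinkhorn's theorem~\cite{Sinkhorn},
a positive square matrix can be made doubly stochastic by scaling its rows and
columns. So there are real $\alpha_i$ and $\beta_j$ such that the numbers
\begin{equation}\label{eq:scaling}
 \tau_{ij} := q(\theta_{ij}-\alpha_i-\beta_j), \qquad r_{ij} := e^{\tau_{ij}},
\end{equation}
satisfy
\begin{equation}\label{eq:sums}
 \sum_{i=1}^n r_{ij} = n, \qquad \sum_{j=1}^n r_{ij} = n.
\end{equation}
In particular, $\tau_{ij} \le \log n$. Let $T := [\tau_{ij}]$ and
$R := [r_{ij}]$.

\begin{lemma}\label{lem:scaling}
If $Z(T/q) \le 1$ then $Z(\Theta) \le M_q(\Theta)$.
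\end{lemma}

\begin{proof}
Let $\gamma := \sum_i \alpha_i + \sum_j \beta_j$. The matrix $[|u_{ij}|^2]$ is
doubly stochastic, and so $Z(\Theta) = e^\gamma Z(T/q)$. Also,
$M_q(\Theta) = e^\gamma (\per(R)/n!)^{1/q}$. By the van der Waerden inequality,
proved by Egorychev~\cite{Egorychev} and Falikman~\cite{Falikman}, the
permanent of the doubly stochastic matrix $R/n$ is at least $n!/n^n$.
Hence $M_q(\Theta) \ge e^\gamma$.
\end{proof}

\section{The case $n=2$}

For completeness we recall why $q_2 = 1/3$, which is Lin's theorem. With
$t := (x_2-x_1)(y_2-y_1)/2$, dividing (\ref{eq:main}) by $M_0$ gives
$$ \frac{\sinh(t)}{t} \le \cosh^{1/q}(qt). $$
The coefficients of $t^2$ show that $q \ge 1/3$ is necessary. If $q=1/3$, the
right-hand side is $(\cosh(t) + 3\cosh(t/3))/4$, and the inequality holds for
each Taylor coefficient, because $1/(2k+1) \le (1+3\cdot 9^{-k})/4$ for all
integers $k \ge 0$.

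\section{A recursion}

Next we show that $q_n \le q_{n-1}$. Let $X := {\rm diag}(x_1,\ldots,x_n)$, and
let $\bfv_i \in \RR^{n-1}$ be the vector obtained by deleting $x_i$ from $\bfx$.
Lemma~3 of~\cite{Floater} bounds a symmetric convex function, at any point that
interlaces $\bfx$, by the largest of its values at the $\bfv_i$. We need a
version with an average in place of the maximum.

\begin{lemma}\label{lem:average}
Let $U$ be unitary, let $Q := [\bfu_1,\ldots,\bfu_{n-1}]$, and let
$\bft \in \RR^{n-1}$ be the vector of eigenvalues of $Q^*XQ$. If
$f:\RR^{n-1}\to\RR$ is symmetric and convex, then
$$ f(\bft) \le \sum_{i=1}^n w_i f(\bfv_i), \qquad w_i := |u_{in}|^2. $$
\end{lemma}

\begin{proof}
We may assume that $x_1 \le \cdots \le x_n$. For $1 \le p \le n-1$, let $s_p$
denote the sum of the $p$ largest elements of a vector, and let $c := x_{n-p}$.
For every $i$,
$$ s_p(\bfv_i) = pc + \sum_{h \ne i}(x_h-c)_+. $$
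Since $(QQ^*)_{hh} = 1-w_h$, it follows from (\ref{eq:jensen}) that
$$ s_p(\bft) \le pc + \sum_{h=1}^{n-1}(t_h-c)_+
 \le pc + \sum_{h=1}^n (1-w_h)(x_h-c)_+ = \sum_{i=1}^n w_i s_p(\bfv_i). $$
The $\bfv_i$ are all non-decreasing, so the last sum is
$s_p(\sum_i w_i\bfv_i)$. For $p=n-1$ there is equality, both sides being the
trace of $Q^*XQ$. Thus $\bft$ is majorized by $\sum_i w_i\bfv_i$. Since a
symmetric convex function preserves majorization~\cite[Chapter 3]{MOA},
$f(\bft) \le f(\sum_i w_i\bfv_i) \le \sum_i w_i f(\bfv_i)$.
\end{proof}

Now let $n \ge 3$ and suppose that (\ref{eq:main}) holds in order $n-1$ for some
$q>0$. Let $\bfy' := (y_1,\ldots,y_{n-1})$. Integrating in (\ref{eq:hciz}) with
the last column of $U$ held fixed gives, in the notation of the lemma,
$$ I(\bfx,\bfy) = \EE\big[ e^{y_n\sum_i w_ix_i} I(\bft,\bfy')\big]
 \le \EE\big[ e^{y_n\sum_i w_ix_i} M_q(\bft,\bfy')\big]. $$
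The function $\log M_q(\cdot,\bfy')$ is symmetric and convex, and so by
Lemma~\ref{lem:average},
\begin{equation}\label{eq:step}
 I(\bfx,\bfy) \le \EE\, e^{\sum_i w_ib_i} = I(\bfb,\bfe),
\end{equation}
where $\bfe := (1,0,\ldots,0)$ and
$$ b_i := x_iy_n + \log M_q(\bfv_i,\bfy'), \qquad i=1,\ldots,n. $$
Expanding the permanent along its last column shows that
$$ \frac{1}{n}\sum_{i=1}^n e^{qb_i} = M_q(\bfx,\bfy)^q. $$
We now apply (\ref{eq:step}) with $(\bfb,\bfe)$ in place of $(\bfx,\bfy)$. This
gives $I(\bfb,\bfe) \le I(\bfb',\bfe)$, where
$$ e^{qb_i'} = \frac{1}{n-1}\sum_{h\ne i} e^{qb_h}. $$
The passage from $\bfb$ to $\bfb'$ preserves the mean of the numbers $e^{qb_i}$
and multiplies their deviations from the mean by $-1/(n-1)$. If we repeat it,
every $b_i$ therefore converges to $\log M_q(\bfx,\bfy)$, and in the limit we
get $I(\bfx,\bfy) \le M_q(\bfx,\bfy)$. This proves the first part of
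Theorem~\ref{thm:explicit}.

\section{Comparison with Gaussian integrals}

Concentration of measure gives the following inequality with a larger constant
in the exponent. We need the sharp constant, and we include a proof.

\begin{lemma}\label{lem:subgauss}
For any complex $m \times m$ matrix $F$,
$$ \int_{U(m)} e^{2\,\re\tr(FU)}\,dU \le e^{\|F\|^2/m}. $$
\end{lemma}

\begin{proof}
Let $a_k := \EE\,|\tr(FU)|^{2k}$. Since $U$ and $e^{i\varphi}U$ have the same
distribution, the integral equals $\sum_k a_k/(k!)^2$. So it is enough to show
that
\begin{equation}\label{eq:moments}
 a_{k+1} \le (k+1)\,\zeta\,a_k, \qquad \zeta := \|F\|^2/m.
\end{equation}
We use standard facts about Schur functions $s_\mu$;
see~\cite[Chapter I]{Macdonald}. All partitions will have at most $m$ rows. Let
$d_\mu$ be the number of standard tableaux of shape $\mu$, let $\bfz$ be the
vector of eigenvalues of $FF^*$, and let
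$\tilde s_\mu := s_\mu(\bfz)/s_\mu(1^m)$. The expansion
$(\tr FU)^k = \sum_{|\mu|=k} d_\mu s_\mu(FU)$ and the Schur orthogonality
relations give
\begin{equation}\label{eq:ak}
 a_k = \sum_{|\mu|=k} d_\mu^2\, \tilde s_\mu.
\end{equation}

Fix $\mu$ with $|\mu|=k$, and let $\nu$ run over the partitions obtained by
adding one box to $\mu$. By Pieri's rule, the weights
$\pi_\nu := s_\nu(1^m)/(m s_\mu(1^m))$ sum to $1$, and
$\sum_\nu \pi_\nu \tilde s_\nu = \zeta \tilde s_\mu$. Let $c$ be the column index
minus the row index of the added box. By the hook-content formula,
$d_\nu/\pi_\nu$ is a positive constant divided by $m+c$, and so it decreases
with $c$. Sra~\cite[Theorem 2]{Sra} proved that
$\tilde s_\nu \le \tilde s_{\nu'}$ whenever $\nu$ is majorized by $\nu'$ and
$\bfz \ge 0$, and so $\tilde s_\nu$ is non-decreasing in $c$. Therefore, by
Chebyshev's sum inequality with the weights $\pi_\nu$,
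$$ \sum_\nu d_\nu \tilde s_\nu
 \le \Big(\sum_\nu d_\nu\Big)\Big(\sum_\nu \pi_\nu \tilde s_\nu\Big)
 \le (k+1)\,d_\mu\,\zeta\,\tilde s_\mu. $$
Here we have used that the sum of the $d_\nu$ would be $(k+1)d_\mu$ without the
restriction to $m$ rows. We multiply by $d_\mu$ and sum over $\mu$. Since
$d_\nu$ is the sum of the $d_\mu$ over the $\mu$ obtained by removing one box
from $\nu$, the result is (\ref{eq:moments}).
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $G_1,\ldots,G_m$ be Hermitian $m \times m$ matrices whose eigenvalues are
less than $1$. Then
\begin{equation}\label{eq:half}
 \int_{U(m)} \exp\Big(\frac{m}{2}\sum_{j=1}^m \bfu_j^*G_j\bfu_j\Big)\,dU
 \le \prod_{j=1}^m \det(1-G_j)^{-1/2}.
\end{equation}
If the $G_j$ are also positive semidefinite, then
\begin{equation}\label{eq:full}
 \int_{U(m)} \exp\Big(m\sum_{j=1}^m \bfu_j^*G_j\bfu_j\Big)\,dU
 \le \prod_{j=1}^m \det(1-G_j)^{-1}.
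\end{equation}
\end{lemma}

\begin{proof}
Let $\bfg_1,\ldots,\bfg_m$ be independent standard complex Gaussian vectors in
$\CC^m$, so that $\EE\exp(\bfg_j^*G_j\bfg_j) = \det(1-G_j)^{-1}$.

Theorem~6 of~\cite{BCLM} concerns a compact connected Lie group, with connected
subgroups $\Gamma_j$ and non-negative functions $f_j$ that are right-invariant
under $\Gamma_j$. Let $P_j$ be the orthogonal projection of the Lie algebra onto
the orthogonal complement of the Lie algebra of $\Gamma_j$. The theorem says
that if $\delta>0$ and $\delta\sum_j P_j \le 1$, then
$\int\prod_j f_j^\delta \le \prod_j(\int f_j)^\delta$. We apply it to $U(m)$,
with $\Gamma_j$ the subgroup fixing the $j$-th coordinate vector. Then $P_j$
keeps the $j$-th row and column of a skew-Hermitian matrix and sets the other
elements to zero, so we can take $\delta = 1/2$. Hence the left-hand side of
(\ref{eq:half}) is at most
$$ \prod_{j=1}^m \big(\EE\exp(m\,\bfu_j^*G_j\bfu_j)\big)^{1/2}. $$
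The direction of $\bfg_j$ is distributed as $\bfu_j$ and is independent of
$\|\bfg_j\|^2$, which has mean $m$. So by Jensen's inequality,
$\EE\exp(m\,\bfu_j^*G_j\bfu_j) \le \EE\exp(\bfg_j^*G_j\bfg_j)$, and
(\ref{eq:half}) follows.

For (\ref{eq:full}), let $F$ be the random matrix with rows
$\sqrt{m}\,\bfg_j^*G_j^{1/2}$. For fixed $U$, the integrand of (\ref{eq:full}) is
the expectation of $e^{2\,\re\tr(FU)}$ over the $\bfg_j$. We integrate over $U$
first, using Lemma~\ref{lem:subgauss}, and note that
$\|F\|^2/m = \sum_j \bfg_j^*G_j\bfg_j$.
\end{proof}

\section{The upper bounds of Theorems~\ref{thm:explicit} and~\ref{thm:general}}

We now combine (\ref{eq:half}) and (\ref{eq:full}), in a form that allows some
columns of $U$ to be held fixed. Define
$$ \chi(\tau) := \begin{cases} -\log(1-\tau), & \tau \le 0; \cr
                               e^\tau - 1, & \tau \ge 0. \end{cases} $$
This function is convex, since its derivative is increasing. Also
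$\chi(\tau) \le e^\tau-1$ for all $\tau$, since $1/(1-\tau) \ge e^\tau$ for
$\tau \le 0$.

\begin{lemma}\label{lem:key}
Let $J \subset \{1,\ldots,n\}$ and $m := n-|J|$, and suppose that $qm>2$. Let
$\tau_{ij}$, for $1 \le i \le n$ and $j \notin J$, be any real numbers such that
$\tau_{ij} \le qm-2$. Then for $U$ Haar distributed in $U(n)$,
$$ q\log \EE\Big[\exp\Big(\frac{1}{q}\sum_{j\notin J}\sum_{i=1}^n
   \tau_{ij}|u_{ij}|^2\Big)\,\Big|\,\bfu_j,\ j\in J\Big]
 \le \frac{1}{m}\sum_{j\notin J}\sum_{i=1}^n p_i\,\chi(\tau_{ij}), $$
where $p_i := 1-\sum_{j\in J}|u_{ij}|^2$.
\end{lemma}

\begin{proof}
Given the columns in $J$, let $Q$ be an $n \times m$ matrix whose columns are an
orthonormal basis of their orthogonal complement. Then $(QQ^*)_{ii} = p_i$, and
the other columns of $U$ are $Q\bfu_j'$, $j \notin J$, where the $\bfu_j'$ are
the columns of a Haar distributed matrix in $U(m)$. The exponent is
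$q^{-1}\sum_{j\notin J} \bfu_j'^*H_j\bfu_j'$, where
$$ H_j := Q^*\,{\rm diag}(\tau_{1j},\ldots,\tau_{nj})\,Q. $$
With $\ell := qm$, the eigenvalues of $H_j$ are at most $\ell-2$. Write
$H_j = H_j^+ - H_j^-$ for the decomposition into positive and negative parts.
Then
$$ \frac{H_j}{q} = \frac{2}{\ell}\cdot\frac{m}{2}
   \Big(\frac{H_j^+}{\ell-1}-H_j^-\Big)
 + \Big(1-\frac{2}{\ell}\Big)\cdot m\,\frac{H_j^+}{\ell-1}. $$
We use H\"older's inequality with the weights $2/\ell$ and $1-2/\ell$, and apply
(\ref{eq:half}) to the first factor and (\ref{eq:full}) to the second. This
bounds the logarithm of the conditional expectation by
$$ \frac{1}{\ell}\sum_{j\notin J}\tr\Big(-\log(1+H_j^-)
   -(\ell-1)\log\Big(1-\frac{H_j^+}{\ell-1}\Big)\Big). $$
On $[0,\ell-2]$ the function $e^\tau(1-\tau/(\ell-1))$ is increasing and hence at
least $1$. By comparing derivatives we deduce that
$$ -(\ell-1)\log\Big(1-\frac{\tau}{\ell-1}\Big) \le e^\tau-1,
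 \qquad 0 \le \tau \le \ell-2. $$
So the bound is at most $\ell^{-1}\sum_{j\notin J}\tr\chi(H_j)$, and it remains
to apply (\ref{eq:jensen}).
\end{proof}

Let $q = (2+\log n)/n$, let $\Theta$ be any real matrix, and define $\tau_{ij}$
by (\ref{eq:scaling}). Then $\tau_{ij} \le \log n = qn-2$, and
Lemma~\ref{lem:key} with $J$ empty gives
$$ q\log Z(T/q) \le \frac{1}{n}\sum_{i,j}(r_{ij}-1) = 0. $$
By Lemma~\ref{lem:scaling}, $Z(\Theta) \le M_q(\Theta)$. This proves the first
part of Theorem~\ref{thm:general}, and with $\theta_{ij} = x_iy_j$ it completes
the proof of Theorem~\ref{thm:explicit}.

\section{The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:general}}
\label{sec:lower}

From now on, $L := \log n$. Let $\bfx = (0,\ldots,0,t)$ and
$\bfy = (0,\ldots,0,1)$. Since $|u_{nn}|^2$ has density $(n-1)(1-w)^{n-2}$ on
$[0,1]$,
$$ I(\bfx,\bfy) = (n-1)\int_0^1 (1-w)^{n-2}e^{tw}\,dw, \qquad
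 M_q(\bfx,\bfy) = \Big(1+\frac{e^{qt}-1}{n}\Big)^{1/q}. $$
As $t \to \infty$ with $n$ fixed, $I = o(e^t)$, whereas $M_q \ge n^{-1/q}e^t$.
So no power mean with a positive exponent is a lower bound for $I$.

For large $n$, this integral has a phase transition at $t=n$; see Guionnet and
Ma\"{\i}da~\cite{GM}. We choose $t$ just above it. Fix $\kappa \in \RR$ and let
\begin{equation}\label{eq:q}
 \ell := L - \log L + \kappa, \qquad q := \ell/n.
\end{equation}
Let $\delta := 2/L$ and $t := n(1+\delta)$. Restricting the integral to
$[\delta-1/n,\delta]$ gives
$$ \log I \ge n\big(\log(1-\delta)+\delta+\delta^2\big) - O(1)
 = (2+o(1))\frac{n}{L^2}, $$
while
$$ \log M_q \le \frac{e^{qt}}{nq} = \frac{e^{\ell(1+\delta)}}{\ell}
 = (e^{\kappa+2}+o(1))\frac{n}{L^2}. $$
So if $\kappa < \log 2-2$, then (\ref{eq:main}) fails for all large $n$. This is
the lower bound of Theorem~\ref{thm:main}.

For Theorem~\ref{thm:general}, let $\Theta$ be $t$ times the identity, where
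$t := n(1+1/L)$, and let $k := \lfloor n^2/8 \rfloor$. Since
$\sum_i |u_{ii}|^2 \ge |\tr U|^2/n$,
$$ Z(\Theta) \ge \Big(1+\frac{1}{L}\Big)^k\,\frac{\EE\,|\tr U|^{2k}}{k!}. $$
The last fraction is the proportion of permutations in $S_k$ that have no
decreasing subsequence of length $n+1$. This result of Rains~\cite{Rains}
follows from (\ref{eq:ak}) and the Robinson-Schensted correspondence. The
proportion that do have such a subsequence is at most
$\binom{k}{n+1}/(n+1)! \le (e^2/8)^{n+1}$, which tends to zero. Hence
$$ \log Z(\Theta) \ge \Big(\frac{1}{8}+o(1)\Big)\frac{n^2}{L}. $$
On the other hand, $M_q(\Theta)^q = \sum_{j=0}^n (e^{qt}-1)^j/j!$. If
$q = (L-4)/n$, then $qt \le L-3$, and
$$ \log M_q(\Theta) \le \frac{e^{qt}}{q} \le (e^{-3}+o(1))\frac{n^2}{L}. $$
Since $e^{-3}<1/8$, the proof of Theorem~\ref{thm:general} is complete.

\section{The large elements of the scaled matrix}

When $q$ is given by (\ref{eq:q}), Lemma~\ref{lem:key} no longer applies
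directly, because some of the $\tau_{ij}$ may be too large. In this section we
show that, apart from those in a few columns, such elements are accompanied by
many very negative ones.

Let $x_1 \le \cdots \le x_n$ and $y_1 \le \cdots \le y_n$, let $q>0$, and define
$\tau_{ij}$ and $r_{ij}$ by (\ref{eq:scaling}) with $\theta_{ij} = x_iy_j$. Then
\begin{equation}\label{eq:cross}
 \tau_{ij}+\tau_{i'j'}-\tau_{ij'}-\tau_{i'j} = q(x_i-x_{i'})(y_j-y_{j'}).
\end{equation}
Call the position $(i,j)$ \emph{high} if $r_{ij} \ge n/L^2$, and \emph{low} if
$\tau_{ij} \le -L^{14}$. Call a row or column \emph{thin} if it contains at least
$n/3$ low positions. Let $J$ be the set of columns that contain a high position
for which neither the row nor the column is thin.

\begin{lemma}\label{lem:few}
If $n$ exceeds an absolute constant, then $|J| \le L^{12}$.
\end{lemma}

\begin{proof}
We first show that high positions are close to the diagonal. Let $i \le j$. For
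$i' \ge i$ and $j' \le j$, (\ref{eq:cross}) gives
$r_{ij}r_{i'j'} \le r_{ij'}r_{i'j}$. Summing over these $i'$ and $j'$, we get
$$ r_{ij}\sum_{i'\ge i,\ j'\le j} r_{i'j'} \le n^2. $$
By (\ref{eq:sums}), the sum on the left is at least $nj-n(i-1)$, and so
$r_{ij} \le n/(j-i+1)$. The case $i \ge j$ is symmetric. Thus
\begin{equation}\label{eq:band}
 |i-j| < L^2 \quad \hbox{if $(i,j)$ is high.}
\end{equation}

In each column of $J$, choose one high position whose row and column are not
thin. Say that two chosen positions $(i,j)$ and $(i',j')$ are \emph{close} if
the quantity (\ref{eq:cross}) is less than $1$. In that case
$r_{ij'}r_{i'j} > n^2/(eL^4)$, and so $r_{ij'} > n/(eL^4)$. By (\ref{eq:sums}),
for fixed $i$ this holds for at most $eL^4$ values of $j'$. So each chosen
position is close to at most $eL^4$ chosen positions, including itself. We can
therefore select at least $|J|/(eL^4)$ of them, no two of which are close. It is
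enough to show that their number is at most $2d$, where
$d := \lceil 2L^7 \rceil$.

Suppose not. Since (\ref{eq:cross}) is at least $1$ for any two of the selected
positions, we can label $2d+1$ of them as $(i_h,j_h)$, $h=-d,\ldots,d$, with both
$i_h$ and $j_h$ increasing in $h$. By the Cauchy-Schwarz inequality, applied to
the consecutive differences,
$$ q(x_{i_{\pm d}}-x_{i_0})(y_{j_{\pm d}}-y_{j_0}) \ge d^2. $$
Assume first that $\min\{i_0,j_0\} \ge n/3$. For all $i \le i_0$ and
$j \le j_0$, (\ref{eq:cross}) and the bound $\tau \le L$ give
$$ \tau_{i_dj}+\tau_{ij_d} \le 2L-d^2 \le -2L^{14}. $$
Hence either $(i_d,j)$ is low for all $j \le j_0$, or $(i,j_d)$ is low for all
$i \le i_0$. So row $i_d$ or column $j_d$ is thin, which is a contradiction.
Otherwise, by (\ref{eq:band}), $\max\{i_0,j_0\} < n/3+L^2 \le 2n/3$. The same
argument with $i \ge i_0$ and $j \ge j_0$ then shows that row $i_{-d}$ or column
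$j_{-d}$ is thin, again a contradiction.
\end{proof}

\section{The upper bound of Theorem~\ref{thm:main}}

Fix $\kappa > \log 2-2$, define $\ell$ and $q$ by (\ref{eq:q}), and keep the
notation of the previous section. By Lemma~\ref{lem:scaling}, we need to show
that $Z := Z(T/q) \le 1$ when $n$ is large. All the estimates below are uniform
in $\bfx$ and $\bfy$. Let $k := |J| \le L^{12}$ and $m := n-k$. We integrate in
three steps.

\medskip
\noindent\emph{Step 1: the columns outside $J$.}
Hold the columns $\bfu_j$, $j \in J$, fixed, and let
$$ p_i := 1-\sum_{j\in J}|u_{ij}|^2 = \sum_{j\notin J}|u_{ij}|^2. $$
Then $0 \le p_i \le 1$ and $\sum_i(1-p_i) = k$. Let $\eta$ be the sum of the
$p_i$ over the thin rows, plus the number of thin columns outside $J$.

For $j \notin J$, let $\hat\tau_{ij} := \min\{\tau_{ij},L-2\log L\}$. The
difference $\tau_{ij}-\hat\tau_{ij}$ is at most $2\log L$. It vanishes unless
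$(i,j)$ is high, in which case row $i$ or column $j$ is thin. Therefore,
\begin{equation}\label{eq:loss}
 \sum_{j\notin J}\sum_{i=1}^n(\tau_{ij}-\hat\tau_{ij})|u_{ij}|^2
 \le 2\eta\log L.
\end{equation}
Since $qm = L-\log L+\kappa-o(1)$, Lemma~\ref{lem:key} applies to the
$\hat\tau_{ij}$. At every position, $\chi(\hat\tau_{ij}) \le r_{ij}-1$, and at a
low position,
$$ \chi(\hat\tau_{ij}) \le -14\log L \le r_{ij}-1-(14\log L-1). $$
Let $\Sigma$ be the sum of $p_i$ over all low positions $(i,j)$ with
$j \notin J$. A thin row $i$ contributes at least $(n/3-k)p_i$ to $\Sigma$, and a
thin column outside $J$ contributes at least $n/3-k$. Each position lies in one
row and one column, and so $\Sigma \ge (n/3-k)\eta/2$. As $14/6>2$, we have
$(14\log L-1)\Sigma/m \ge 2\eta\log L$ for large $n$. Thus the gain from the low
positions makes up for (\ref{eq:loss}), and
$$ q\log\EE\Big[\exp\Big(\frac{1}{q}\sum_{j\notin J}\sum_{i=1}^n
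   \tau_{ij}|u_{ij}|^2\Big)\,\Big|\,\bfu_j,\ j\in J\Big]
 \le \frac{1}{m}\sum_{i=1}^n p_i\sum_{j\notin J}(r_{ij}-1). $$
Define
$$ \rho_i := \frac{1}{m}\sum_{j\in J}(r_{ij}-1). $$
By (\ref{eq:sums}), $\sum_i\rho_i = 0$, and the right-hand side above equals
$-\sum_i p_i\rho_i = \sum_i(1-p_i)\rho_i$. Hence
\begin{equation}\label{eq:step1}
 Z \le \EE\exp\Big(\frac{1}{q}\sum_{j\in J}\sum_{i=1}^n
   (\tau_{ij}+\rho_i)|u_{ij}|^2\Big).
\end{equation}
If $J$ is empty, then $Z \le 1$ and we are done. So assume that $k \ge 1$.

\medskip
\noindent\emph{Step 2: the rows with small elements.}
Let $K$ be the set of rows $i$ such that $\sum_{j\in J}r_{ij} \ge n/L^{15}$. Let
$k' := |K|$ and $m' := n-k'$. By (\ref{eq:sums}), $k' \le kL^{15} \le L^{27}$.
Each column in $J$ contains a high position, whose row belongs to $K$, and so
$$ a := \frac{1}{n}\sum_{i\in K}\sum_{j\in J}r_{ij} \ge \frac{1}{L^2}. $$
For $i \notin K$ we have $\rho_i \le 2/L^{15}$, and therefore
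$$ \sum_{j\in J}\sum_{i\notin K}\rho_i|u_{ij}|^2 \le \frac{2k}{L^{15}}
 \le \frac{2}{L^3} = o(a). $$
For $i \notin K$ and $j \in J$ we also have $\tau_{ij} \le L-15\log L \le qm'-2$.
So we can hold the rows of $U$ in $K$ fixed and apply Lemma~\ref{lem:key} to the
transpose of $U$, with the coefficients $\tau_{ij}$ for $j \in J$ and $0$ for
$j \notin J$. With $p_j' := 1-\sum_{i\in K}|u_{ij}|^2$, the resulting bound is at
most
$$ \frac{1}{m'}\sum_{j\in J}p_j'\sum_{i\notin K}(r_{ij}-1)
 = -\sum_{j\in J}p_j'\rho_j', \qquad
 \rho_j' := \frac{1}{m'}\sum_{i\in K}(r_{ij}-1). $$
Since $\sum_{j\in J}\rho_j' = (na-kk')/m' = a+o(a)$, it follows from
(\ref{eq:step1}) that
\begin{equation}\label{eq:step2}
 q\log Z \le -a+o(a)+q\log\EE\,e^{f(W)/q},
\end{equation}
where $W$ is the $k' \times k$ block of $U$ with rows in $K$ and columns in $J$,
and
$$ f(W) := \sum_{i\in K}\sum_{j\in J}(\tau_{ij}+\rho_i+\rho_j')|u_{ij}|^2. $$
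We note that $|\rho_i| \le 1$ and $|\rho_j'| \le 1$ by (\ref{eq:sums}), and so
\begin{equation}\label{eq:rho}
 \sum_{i\in K}\rho_i^2 \le \frac{na+kk'}{m} \le 2a, \qquad
 \sum_{j\in J}\rho_j'^{\,2} \le \frac{na+kk'}{m'} \le 2a.
\end{equation}

\medskip
\noindent\emph{Step 3: the remaining block.}
Since $k+k' \le n$, the block $W$ has a density proportional to
$\det(1-W^*W)^{n-k-k'}$ on the unit ball $\Omega$ of the operator norm in
$\CC^{k'\times k}$. This is~\cite[Theorem 2.2]{Collins}, combined with the
invariance of $W$ under left and right multiplication by unitary matrices. On
the smaller ball $\Omega/n$, this power of the determinant is at least
$(1-n^{-2})^{kn} \ge 1/2$. So its integral over $\Omega$ is at least
$n^{-2kk'}{\rm vol}(\Omega)/2$, and
$$ \log\EE\,e^{f(W)/q} \le \sup_{W\in\Omega}\Big(\frac{f(W)}{q}
 +(n-k-k')\log\det(1-W^*W)\Big)+O(L^{40}). $$
Let $\omega := \|W^*W\| = \|WW^*\|$. For $W \in \Omega$,
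$$ \log\det(1-W^*W) \le -\|W\|^2-\frac{\omega^2}{2}, $$
and both $\|W\|^2$ and $\omega^2$ are at most $k$. Since $qn = \ell$ and
$qL^{40} = o(a)$, we deduce that
\begin{equation}\label{eq:step3}
 q\log\EE\,e^{f(W)/q} \le \sup_{W\in\Omega}\Big(f(W)-\ell\|W\|^2
 -\frac{\ell}{2}\omega^2\Big)+o(a).
\end{equation}
For $j \in J$, let $z_j := \max_{i\in K}(\tau_{ij}-\ell)_+$. Because
$z^2 \le 4e^{z-2}$ for $z \ge 0$,
$$ \sum_{j\in J}z_j^2 \le 4e^{-2-\ell}\sum_{i\in K}\sum_{j\in J}r_{ij}
 = 4e^{-2-\kappa}La. $$
The squared norms of the columns of $W$ form the diagonal of $W^*W$, and those of
the rows form the diagonal of $WW^*$. Each of these diagonals has norm at most
$\omega$. So by the Cauchy-Schwarz inequality and (\ref{eq:rho}),
$$ f(W)-\ell\|W\|^2
 \le \omega\sqrt{a}\,\big(2e^{-1-\kappa/2}\sqrt{L}+2\sqrt{2}\big). $$
Maximizing over $\omega$, we find that the supremum in (\ref{eq:step3}) is at
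most
$$ \frac{a}{2\ell}\big(2e^{-1-\kappa/2}\sqrt{L}+2\sqrt{2}\big)^2
 = (2e^{-2-\kappa}+o(1))\,a. $$
Substituting into (\ref{eq:step2}) gives
$$ q\log Z \le (2e^{-2-\kappa}-1+o(1))\,a, $$
which is negative for large $n$ since $\kappa > \log 2-2$. This completes the
proof of Theorem~\ref{thm:main}.

\section{Gaussian matrices}\label{sec:gaussian}

Let $t_1,\ldots,t_n$ be distinct real numbers, and for $\lambda>0$ let
$$ B_\lambda := [e^{-\lambda(t_i-t_j)^2/2}]_{i,j=1,\ldots,n}. $$
Corollary~1 of~\cite{Floater} bounds $\det(B_\lambda)$ from above in terms of
$\per(B_\lambda)$. We obtain a smaller bound from the permanent of a flatter
Gaussian matrix. Let $N := n(n-1)/2$.

\begin{corollary}\label{cor:gauss}
If $n \ge 2$ and $q = \min\{1/3,(2+\log n)/n\}$, then
\begin{equation}\label{eq:gauss}
 \frac{c_{n-1}\det(B_\lambda)}{\lambda^N V(\bft)^2}
 \le \Big(\frac{\per(B_{q\lambda})}{n!}\Big)^{1/q}.
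\end{equation}
The least $q$ for which (\ref{eq:gauss}) holds for all $\bft$ and $\lambda$ has
the same expansion, as $n \to \infty$, as $q_n$ in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Put $\bfx = \bfy = \sqrt{\lambda}\,\bft$. Taking out the factors
$e^{-\lambda t_i^2/2}$ from the rows and columns of $B_\lambda$, and likewise for
$B_{q\lambda}$, shows that the two sides of (\ref{eq:gauss}) are
$e^{-\lambda\|\bft\|^2}I(\bfx,\bfy)$ and $e^{-\lambda\|\bft\|^2}M_q(\bfx,\bfy)$.
So (\ref{eq:gauss}) holds whenever $q \ge q_n$, and Theorem~\ref{thm:explicit}
gives the first claim. The example in Section~\ref{sec:lower} for the lower bound
of Theorem~\ref{thm:main} depends only on the products $x_iy_j$, so it is
unchanged if we take $\bfx = \bfy = (0,\ldots,0,\sqrt{t})$. By continuity,
(\ref{eq:main}) also fails for nearby distinct nodes with $\bfx = \bfy$. This
gives the second claim.
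\end{proof}

\end{document}
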